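\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\elf}{\textsc{FPL-ELF}}
\newcommand{\belf}{\textsc{FPL-ELF}-$\eps$}

\title{A Short Proof of No-Regret Learning under Exact Truthfulness\\
with Non-Myopic Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online forecasting over $T$ rounds with $N$ strategic experts, each of
whom chooses its reports in order to be selected in later rounds. Komiyama, Mehta,
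and Mortazavi showed that their lottery mechanism \elf{} is strictly truthful for such
experts and has regret $O(\sqrt{TN}\log T)$. Their proof passes through tail upper
bounds, tail lower bounds, and ratio bounds for Poisson binomial distributions. We
give a one-page regret analysis of the same mechanism. It rests on the observation
that an expert with the fewest points becomes the only such expert when one of its
points is deleted. The bound improves to $24\sqrt{TN\log N}$, which is tight for
\elf{} up to a constant factor once $T\ge N\log N$. The same analysis gives regret
$O(T^{2/3}N^{1/3}\sqrt{\log N})$ for their bandit mechanism, and one short argument
proves that both mechanisms are truthful.
\end{abstract}

\section{Introduction}

In a forecasting competition, $N$ experts predict a number of events and one of them
receives a prize. If the prize simply goes to the best score, an expert can gain by
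distorting its forecasts. The mechanism I-ELF of \citet{witkowski2023} removes this
incentive. It holds a lottery for one point on each event, with odds determined by
the scores, and awards the prize according to the point totals.

In the online version of the problem, an expert is selected in each of $T$ rounds, and
the mechanism should predict almost as well as the expert with the best beliefs.
\citet{freeman2020} obtained truthful no-regret mechanisms for myopic experts, who care
only about the next round. For non-myopic experts they proposed a lottery mechanism,
ELF-X, but gave no regret bound for it. \citet{frongillo2021} obtained no regret for
non-myopic experts with approximate truthfulness. The problem of obtaining it with
exact truthfulness was solved by \citet{kmm2025}. Their mechanism \elf{} hands out
penalty points by lottery and selects a \emph{leader}, an expert with the fewest
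points. Their main result is that \elf{} is strictly truthful and has regret
$O(\sqrt{TN}\log T)$ for $T\ge N$. They also show that a variant for bandit feedback,
\belf{}, is strictly truthful and has regret $O(T^{2/3}N^{1/3}\log T)$.

The difficult part is the regret bound. \citet{kmm2025} view \elf{} as Follow the
Perturbed Leader \citep{hannan1957,kalai2005} and adapt the analysis of random-walk
perturbations by \citet{devroye2013}. That analysis bounds the probability of a near
tie for the lead using the ratio of nearby binomial probabilities. For \elf{} the
point totals are Poisson binomial, and the ratio has no simple formula. To estimate it,
\citet[Appendix D]{kmm2025} compare Poisson binomial tails with binomial tails, derive
upper and lower tail bounds, and turn the lower bound into a ratio bound by
log-concavity. Large deviations and early rounds are then treated separately. We know
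of no later simplification.

In this work, we prove these results, for the same mechanisms and under the same
assumptions, without estimating any probability mass function. If the point of round
$s$ went to a leader, then deleting round $s$ leaves a unique leader. Averaging this
observation over $s$ bounds the probability of a tie by the expected maximum of $N$
centered sums. The argument is valid from the first round, and it needs independence
only across rounds.\footnote{This matters because the experts compete for a single
point in each round, so their totals are dependent. The computation in Appendix C.1 of
\citet{kmm2025} multiplies a probability for one expert's total by an unconditional
probability for the other totals, a step that needs justification under dependence.
No such step occurs here.} It also replaces $\log T$, which those authors suspected was
an artifact of their analysis, by $\sqrt{\log N}$.

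Several ingredients are borrowed. The plan of bounding regret by ties, and ties by an
expected maximum, is that of \citet{devroye2013}. For Gaussian perturbations,
\citet[Section 4.1]{abernethy2014} reach an expected maximum through integration by
parts, and our deletion step is a discrete counterpart of theirs. It uses the
leave-one-out calculation familiar from the Stein--Chen method and size biasing
\citep{chen1975,arratia2019}. From \citet{kmm2025} we take the common treatment of the
two feedback models, and the observation that a tie is costly only when the leader
receives the next point. Our contribution is the proof of the tie bound,
Lemma~\ref{lem:tie}.

The next section describes the game. Sections~\ref{sec:full} and~\ref{sec:bandit} state
the mechanisms and their guarantees; Theorems 1--4 are numbered as in \citet{kmm2025}.
Section~\ref{sec:regret} contains the complete regret analysis, and
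Appendix~\ref{app:ic} the proof of truthfulness. Section~\ref{sec:discussion} discusses
tightness and extensions.

\section{The Online Forecasting Game}

There are $N\ge2$ experts. In round $t\in[T]$ the mechanism selects an expert $I_t$,
each expert $j$ has a report $r_{j,t}\in[0,1]$, and an outcome $o_t\in\{0,1\}$ is
revealed. With full information the mechanism sees all the reports; with bandit feedback
it sees only that of $I_t$. We write $\ell_{j,t}=\ell(r_{j,t},o_t)$, and the mechanism
suffers $\ell_{I_t,t}$. A final selection $I_{T+1}$ is made after the last round. The
loss $\ell$ takes values in $[0,1]$ and is \emph{strictly proper}: if
$o\sim\mathrm{Bernoulli}(b)$, then $r=b$ is the unique minimizer of $\E\ell(r,o)$.

Expert $j$ believes that $o_t=1$ with probability $b_{j,t}$. The beliefs and the
outcomes are fixed in advance by an oblivious adversary. The \emph{belief regret} is
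\[
R_T=\sum_{t=1}^T\ell_{I_t,t}-\min_{j\in[N]}\sum_{t=1}^T\ell(b_{j,t},o_t).
\]
Throughout, $e_j$ is the $j$th standard basis vector of $\mathbb{R}^N$, a
\emph{minimizer} of a vector is the index of a smallest coordinate, and logarithms are
natural.

\subsection{Incentive compatibility under belief independence}

A non-myopic expert may value selection in any future round, so truthfulness is required
for each such round separately. The following definitions are from
\citet{witkowski2023} and \citet{kmm2025}, respectively.

\begin{definition}[Belief Independence]
The belief of expert $i$ is a joint distribution of the pairs $(o_t,r_{-i,t})$,
$t\in[T]$, where $r_{-i,t}$ lists the reports of the other experts and
$o_t\sim\mathrm{Bernoulli}(b_{i,t})$. It is \emph{belief independent} if these $T$
pairs are independent.
\end{definition}

With full information, the \emph{history} before round $t$ consists of all earlier
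reports and outcomes. With bandit feedback, it consists of $(I_s,r_{I_s,s},o_s)_{s<t}$
together with the random draws that the mechanism has stored for later use.

\begin{definition}[Online Incentive Compatibility under Belief Independence]
A full-information mechanism is \emph{Online IC-BI}, and a bandit mechanism is
\emph{Bandit Online IC-BI}, if the following holds for every expert $i$, every belief
independent belief, all $t\le T'\le T$, and every history before round $t$. Among all
report sequences $(r_{i,t},\dots,r_{i,T'})$, the sequence $(b_{i,t},\dots,b_{i,T'})$
uniquely maximizes expert $i$'s subjective probability, given the history, that
$I_{T'+1}=i$.
\end{definition}

As in \citet{kmm2025}, experts who face such a mechanism report their beliefs. The
losses $\ell_{j,t}=\ell(b_{j,t},o_t)$ then form a fixed array with entries in $[0,1]$.

\section{Full-information Setting}\label{sec:full}

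\subsection{The mechanism}

Algorithm~\ref{alg:full} is \elf{}. Its original description breaks ties by adding small
i.i.d.\ continuous noise to the integer point totals, which is the same as choosing a
minimizer uniformly at random.

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$t=1,\dots,T+1$}{
  \For{$s=1,\dots,t-1$, using fresh randomness}{
    Draw a candidate $C_s$ uniformly from $[N]$\;
    Set $W_s=e_{C_s}$ with probability $\frac12+\frac14\ell_{C_s,s}$, and
    $W_s=0$ otherwise\;
  }
  Let $I_t$ be a uniformly random minimizer of $\sum_{s<t}W_s$\;
}
\caption{\elf{} \citep{kmm2025}}\label{alg:full}
\end{algorithm}

\subsection{Incentive compatibility}

\begin{theorem}\label{thm:ic}
\elf{} is Online IC-BI.
\end{theorem}

The reason is that a false report only moves probability from the event that nobody gets
a point to the event that the misreporting expert gets it. The proof is in
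Appendix~\ref{app:ic}.

\subsection{Regret}

\begin{theorem}\label{thm:regret}
If the experts' beliefs are belief independent, then for every $T\ge1$, \elf{} satisfies
\[
\E R_T\le 24\sqrt{TN\log N}.
\]
\end{theorem}

For $T\ge N\ge 2$ we have $\sqrt{\log N}\le(\log T)/\sqrt{\log2}$, so
Theorem~\ref{thm:regret} implies the bound $O(\sqrt{TN}\log T)$ of \citet{kmm2025}.

\section{Bandit Setting}\label{sec:bandit}

\subsection{The mechanism}

With bandit feedback, a candidate's loss is known only if the candidate was selected.
The mechanism \belf{} (Algorithm~\ref{alg:bandit}) therefore holds lotteries only for a
random set of exploration rounds.

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$t=1,\dots,T+1$}{
  Independently with probability $\eps$, mark $t$ as an exploration round\;
  \uIf{$t$ is an exploration round}{
    Draw $C_t$ uniformly from $[N]$, store it, and let $I_t=C_t$\;
  }
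  \Else{
    For each exploration round $s<t$, using fresh randomness, set $W_s=e_{C_s}$ with
    probability $\frac12+\frac14\ell_{C_s,s}$, and $W_s=0$ otherwise\;
    Set $W_s=0$ for all other $s<t$\;
    Let $I_t$ be a uniformly random minimizer of $\sum_{s<t}W_s$\;
  }
}
\caption{\belf{} \citep{kmm2025}}\label{alg:bandit}
\end{algorithm}

\begin{theorem}\label{thm:bandit-ic}
For $0<\eps<1$, \belf{} is Bandit Online IC-BI.
\end{theorem}

The endpoints must be excluded, since for $\eps\in\{0,1\}$ the mechanism ignores all
reports. The proof is again in Appendix~\ref{app:ic}.

\subsection{Regret}

\begin{theorem}\label{thm:bandit-regret}
If the experts' beliefs are belief independent, then for every $T\ge1$ and
$0<\eps\le1$, \belf{} satisfies
\[
\E R_T\le \eps T+24\sqrt{TN\log N/\eps}.
\]
In particular, for $T\ge N$ and $\eps=(N/T)^{1/3}$, we have
$\E R_T\le(1+24\sqrt{\log N})\,T^{2/3}N^{1/3}$.
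\end{theorem}

This is the value of $\eps$ used by \citet{kmm2025}, and their bound
$O(T^{2/3}N^{1/3}\log T)$ follows. For $T>N\log N$, the choice
$\eps=(N\log N/T)^{1/3}$ gives $25\,T^{2/3}(N\log N)^{1/3}$.

\section{Regret Analysis}\label{sec:regret}

Fix losses $\ell_{j,t}\in[0,1]$ and $\eps\in(0,1]$; full information will correspond to
$\eps=1$. Let $W_1,\dots,W_T$ be independent random vectors in $\{0,e_1,\dots,e_N\}$
with
\begin{equation}\label{eq:q}
\Pr(W_s=e_j)=q_{j,s}:=\frac{\eps}{4N}(2+\ell_{j,s})
\in\Bigl[\frac{\eps}{2N},\frac{3\eps}{4N}\Bigr].
\end{equation}
Since also $\Pr(W_s=0)\in[1-\frac{3\eps}4,1-\frac\eps2]$, any two rounds have comparable
laws:
\begin{equation}\label{eq:compare}
\Pr(W_s=w)\le2\,\Pr(W_t=w)\qquad\text{for all }s,t,w.
\end{equation}
Put $S_t=W_1+\dots+W_t$, with $S_0=0$, and write $W_{j,t}$ and $S_{j,t}$ for
coordinates. Let $J_t$ be a uniformly random minimizer of $S_{t-1}$, chosen with
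independent randomness. Call a vector \emph{tied} if it has more than one minimizer, and
let $\tau_t=\Pr(S_{t-1}\text{ is tied})$.

\subsection{From regret to ties}

\begin{lemma}\label{lem:regret}
$\displaystyle\E\sum_{t=1}^T\ell_{J_t,t}-\min_j\sum_{t=1}^T\ell_{j,t}
\le3\sum_{t=1}^T\tau_t$.
\end{lemma}

\begin{proof}
The smallest total never decreases. The totals are integers, so it increases by one
whenever a unique minimizer receives a point. Hence
\[
\sum_{t=1}^TW_{J_t,t}\le\min_jS_{j,T}
+\sum_{t=1}^TW_{J_t,t}\,\mathbf{1}[S_{t-1}\text{ is tied}].
\]
Take expectations. Since $W_t$ is independent of $(S_{t-1},J_t)$ and
$\E\min_jS_{j,T}\le\min_j\E S_{j,T}$,
\[
\E\sum_{t=1}^Tq_{J_t,t}\le\min_j\sum_{t=1}^Tq_{j,t}
+\frac{3\eps}{4N}\sum_{t=1}^T\tau_t .
\]
Multiply by $4N/\eps$ and subtract $2T$ from both sides.
\end{proof}

\subsection{Analyzing the probability of a tie}

\begin{lemma}[Ties]\label{lem:tie}
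For every $t\in[T]$, we have $\displaystyle\tau_t\le4\sqrt{\frac{N\log N}{\eps t}}$.
\end{lemma}

\begin{proof}
Fix $s\le t$. We first claim that
\begin{equation}\label{eq:swap}
\tau_t\le2\,\Pr(S_t-W_s\text{ is tied}).
\end{equation}
This is clear for $s=t$. For $s<t$, the vector $U=S_{t-1}-W_s$ is independent of
$(W_s,W_t)$, and we have $S_{t-1}=U+W_s$ and $S_t-W_s=U+W_t$. So \eqref{eq:swap} follows
from \eqref{eq:compare} by conditioning on $U$.

Now let $J$ be the first minimizer of $S_t$. If $J=j$ and $W_s=e_j$, then $j$ is the
\emph{unique} minimizer of $S_t-W_s$. That vector is independent of $W_s$, so
\begin{equation}\label{eq:delete}
\begin{aligned}
\E\frac{W_{J,s}}{q_{J,s}}=\sum_{j=1}^N\frac{\Pr(J=j,\ W_s=e_j)}{q_{j,s}}
&\le\sum_{j=1}^N\Pr(j\text{ is the unique minimizer of }S_t-W_s)\\
&=1-\Pr(S_t-W_s\text{ is tied}).
\end{aligned}
\end{equation}
Combining \eqref{eq:swap} with \eqref{eq:delete} and summing over $s\le t$ gives
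\begin{equation}\label{eq:max}
\frac{t\,\tau_t}{2}\le\E Z_J\le\E\max_jZ_j,
\qquad\text{where}\quad Z_j=\sum_{s=1}^t\Bigl(1-\frac{W_{j,s}}{q_{j,s}}\Bigr).
\end{equation}

We bound the maximum in the usual way. For $\lambda>0$, the inequality
$e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, gives
\[
\E e^{-\lambda W_{j,s}/q_{j,s}}\le1-\lambda+\frac{\lambda^2}{2q_{j,s}}
\le e^{-\lambda+\lambda^2N/\eps}.
\]
The rounds are independent, so $\E e^{\lambda Z_j}\le e^{\lambda^2tN/\eps}$. By Jensen's
inequality,
\[
\E\max_jZ_j\le\frac1\lambda\log\sum_{j=1}^N\E e^{\lambda Z_j}
\le\frac{\log N}{\lambda}+\frac{\lambda tN}{\eps}.
\]
For $\lambda=\sqrt{\eps\log N/(tN)}$ the right side is $2\sqrt{tN\log N/\eps}$, and
\eqref{eq:max} gives the lemma.
\end{proof}

\subsection{Applying the lemmas to the two settings}

Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, Lemmas~\ref{lem:regret} and~\ref{lem:tie} give
\begin{equation}\label{eq:main}
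\E\sum_{t=1}^T\ell_{J_t,t}-\min_j\sum_{t=1}^T\ell_{j,t}\le24\sqrt{TN\log N/\eps}.
\end{equation}
The mechanisms redraw their lotteries in every round. This makes no difference here,
because against fixed losses the expected regret depends only on the marginal law of each
$I_t$ \citep[cf.][]{kalai2005}.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
By Theorem~\ref{thm:ic}, the reports are truthful and the losses are fixed. The lotteries
drawn in round $t$ are independent and satisfy \eqref{eq:q} with $\eps=1$. So $I_t$ has
the law of $J_t$, and \eqref{eq:main} is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit-regret}]
For $\eps=1$ the claim follows from $R_T\le T$. For $\eps<1$, the reports are truthful by
Theorem~\ref{thm:bandit-ic}, and the losses are fixed. Condition on $t$ not being an
exploration round. The lottery for round $s<t$ is determined by that round's exploration
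coin, its candidate, and a fresh coin. These lotteries are therefore independent and
satisfy \eqref{eq:q}, and $I_t$ has the law of $J_t$. Removing the conditioning gives
$\E\ell_{I_t,t}\le\eps+\E\ell_{J_t,t}$. Sum over $t$ and apply \eqref{eq:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The tie bound used three properties of the lotteries: they are independent, their laws
are comparable, and each gives every expert a chance of order $\eps/N$ of receiving the
point. We close with three complements, none of which is needed for Theorems 1--4. The two
propositions are proved in Appendix~\ref{app:extra}.

\paragraph{A matching lower bound.}
No analysis of \elf{} can remove the factor $\sqrt{\log N}$.

\begin{proposition}\label{prop:lower}
Let $\ell(r,o)=(r-o)^2$. For all $N\ge2$ and $T\ge1$, there are beliefs and outcomes for
which \elf{} has $\E R_T\ge\frac15\min\{T,\sqrt{TN\log N}\}$.
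\end{proposition}

This concerns one mechanism only. It does not settle the conjecture of \citet{kmm2025}
that every Online IC-BI mechanism has regret $\Omega(\sqrt{TN})$.

\paragraph{Rewards in place of penalties.}
The mechanism ELF-X of \citet{freeman2020} gives the point for round $s$ to expert $j$
with probability $\frac1N(1-\ell_{j,s}+\frac1N\sum_k\ell_{k,s})$ and selects an expert
with the \emph{most} points. The analysis of \citet{kmm2025} relies on points being
penalties. Ours can be reversed, and it shows that ELF-X is no-regret as well. We have not
tried to optimize the dependence on $N$.

\begin{proposition}\label{prop:elfx}
Against any fixed losses in $[0,1]$, ELF-X has expected regret at most $8N^{5/2}\sqrt T$.
\end{proposition}

\paragraph{Other selection rules.}
If one is free to change the mechanism, ties can be avoided altogether. Keep the lotteries
of Algorithm~\ref{alg:full}, but select $j$ with probability
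$\pi_{j,t}\propto\exp(-\eta S_{j,t-1})$. This rule satisfies \eqref{eq:monotone} below, so
it is Online IC-BI by the same proof. The standard inequality for exponential weights on
nonnegative losses \citep[see][proof of Theorem 3.1]{bubeck2012} reads
\[
\sum_{t,j}\pi_{j,t}W_{j,t}-\min_jS_{j,T}
\le\frac{\log N}\eta+\frac\eta2\sum_{t,j}\pi_{j,t}W_{j,t}^2 .
\]
Taking expectations and multiplying by $4N$ gives
$\E R_T\le4N(\log N)/\eta+3\eta T/2$, which equals $\sqrt{24\,TN\log N}$ for the best
$\eta$. Unlike \elf{}, this mechanism has a learning rate to tune.

\appendix

\section{Incentive compatibility proof}\label{app:ic}

The idea of this proof is that of \citet{witkowski2023}, which \citet{kmm2025} also
follow. We treat both mechanisms at once.

\begin{proof}[Proof of Theorems~\ref{thm:ic} and~\ref{thm:bandit-ic}]
Fix an expert $i$, rounds $t\le T'$, a history before round $t$, and reports
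$r_{i,t},\dots,r_{i,T'}$. Probabilities refer to the expert's belief and the mechanism's
randomness, given the history.

Let $g(x)$ be the probability that a uniformly random minimizer of $x$ equals $i$. If $i$
is a minimizer of $x+e_i$, then it is the unique minimizer of $x$. Hence
\begin{equation}\label{eq:monotone}
g(x)\ge g(x+e_i)\quad\text{for all }x,\qquad\text{and}\qquad g(0)>g(e_i),
\end{equation}
the latter because $g(0)=1/N$ and $g(e_i)=0$. Let $W_1,\dots,W_{T'}$ be the lotteries used
to choose $I_{T'+1}$ (for \belf{}, when $T'+1$ is not an exploration round), and let $S$
be their sum. Then $\Pr(I_{T'+1}=i)$ equals $\E g(S)$ for \elf{} and
$\eps/N+(1-\eps)\E g(S)$ for \belf{}. It suffices to show that correcting any one false
report strictly increases $\E g(S)$, since the false reports can then be corrected one at
a time.

For $s<t$, the vector $W_s$ depends only on the history and on fresh randomness. For
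$s\ge t$, it depends only on $r_{i,s}$, on the pair $(o_s,r_{-i,s})$, and on randomness
that enters none of the other lotteries. By belief independence, $W_1,\dots,W_{T'}$ are
independent. Each is $0$ with probability at least $1/4$, and
\[
\Pr(W_s=e_j)=\frac{\eps}{4N}\bigl(2+\E\ell(r_{j,s},o_s)\bigr)\qquad\text{for }s\ge t,
\]
where $\eps=1$ for \elf{}.

Suppose that $r_{i,s}\ne b_{i,s}$ for some $s\ge t$, and replace $r_{i,s}$ by $b_{i,s}$.
The laws of the other lotteries do not change. In the law of $W_s$, the mass
\[
\delta=\frac{\eps}{4N}\bigl(\E\ell(r_{i,s},o_s)-\E\ell(b_{i,s},o_s)\bigr)
\]
moves from $e_i$ to $0$, and $\delta>0$ by strict properness. With $U=S-W_s$, the value of
$\E g(S)$ therefore increases by $\delta\,\E[g(U)-g(U+e_i)]$. This is positive by
\eqref{eq:monotone}, because $\Pr(U=0)>0$.
\end{proof}

\section{Proofs for the discussion}\label{app:extra}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
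We use a standard change of measure. Put $\Delta=\min\{1,\sqrt{N\log N/T}\}$. In every
round let the outcome be $0$, let expert $1$ have belief $0$, and let the others have belief
$\sqrt\Delta$. Then expert $1$ has loss $0$ and the others have loss $\Delta$. Let $P$ be the
law of one lottery, and let $Q$ be the law it would have if all $N$ losses were $\Delta$.
These laws differ only at $e_1$ and $0$, by $\Delta/(4N)$ at each. Since $Q(e_1)\ge1/(2N)$
and $Q(0)\ge1/4$,
\[
\sum_w\frac{P(w)^2}{Q(w)}=1+\sum_w\frac{(P(w)-Q(w))^2}{Q(w)}
\le1+\frac{\Delta^2(2N+4)}{16N^2}\le e^{\Delta^2/(4N)}.
\]
If the lotteries had law $Q$, expert $1$ would be selected with probability $1/N$ by
symmetry. The Cauchy--Schwarz inequality, applied to the likelihood ratio of the $t-1$
lotteries, gives
\[
\Pr(I_t=1)\le\bigl(N^{-1}e^{T\Delta^2/(4N)}\bigr)^{1/2}\le N^{-3/8}<\tfrac45 .
\]
Hence $\E R_T=\Delta\sum_{t=1}^T\Pr(I_t\ne1)\ge\Delta T/5$.
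\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elfx}]
Use the notation of Section~\ref{sec:regret}, where now $W_s\in\{e_1,\dots,e_N\}$, the
$q_{j,s}\in[N^{-2},2/N]$ are the probabilities of ELF-X, and $J_t$ is a maximizer of
$S_{t-1}$. Let $m(x)$ be the number of maximizers of $x$ minus one. The largest total
increases, by one, exactly when a maximizer receives the point. Therefore
\[
\max_j\sum_{t=1}^Tq_{j,t}\le\E\max_jS_{j,T}
\le\E\sum_{t=1}^Tq_{J_t,t}+\frac2N\sum_{t=1}^T\E m(S_{t-1}),
\]
and the expected regret is at most $2\sum_t\E m(S_{t-1})$.

The laws of any two rounds agree within a factor $2N$. As in \eqref{eq:swap}, this gives
$\E m(S_{t-1})\le2N\,\E m(S_t-W_s)$ for $s\le t$. Let $J$ be the first maximizer of $S_t$.
If $j$ is a maximizer of $S_t-W_s$ and $W_s=e_j$, then $J=j$. The calculation
\eqref{eq:delete} therefore becomes $\E[W_{J,s}/q_{J,s}]\ge1+\E m(S_t-W_s)$. Summing over
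$s\le t$, with $Z_j$ as in \eqref{eq:max},
\[
\frac{t}{2N}\,\E m(S_{t-1})\le\E[-Z_J]\le\Bigl(\sum_{j=1}^N\E Z_j^2\Bigr)^{1/2}
\le\Bigl(\sum_{j=1}^N\sum_{s=1}^t\frac1{q_{j,s}}\Bigr)^{1/2}\le\sqrt{tN^3}.
\]
Thus $\E m(S_{t-1})\le2N^{5/2}/\sqrt t$, and summing over $t$ completes the proof.
\end{proof}

\end{document}
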